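# Sharp Limits of Wasserstein Generalization Bounds: The Exponents 3/8 and 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how much of a localized learning rate can be certified by the single-letter and random-subset Wasserstein bounds of Rodríguez-Gálvez et al. [1], when both the algorithm and the metric are chosen optimally. Consider the problems for which localized uniform convergence holds at rate $(d/n)^\beta$, with $0<\beta\le 1$. Allowing mixtures of hypotheses, the best rate that the bounds certify on every such problem is, up to universal constants,
$$(d/n)^{\beta(1+\beta)/(1+2\beta)}.$$
Thus, the rate $n^{-1/2}$ becomes $n^{-3/8}$ and the rate $n^{-1}$ becomes $n^{-2/3}$. The lower bound holds for convex quadratic losses, and for $\beta=1$ it already holds for least squares. The matching upper bound comes from a new stabilization argument that improves polynomially on subsampling. More generally, the whole worst-case trade-off between the excess risk and the value of the bounds is obtained.

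## 1 Introduction

Let $S=(Z_1,\dots,Z_n)$ be drawn i.i.d. from a distribution $P$ on $\mathcal Z$, and let an algorithm map $S$ to a hypothesis $W\in\mathcal W$. For a loss $\ell$, let $\mathscr L_P$ and $\mathscr L_S$ be the population and empirical risks. Two quantities describe the algorithm, its expected generalization error and its expected excess risk:
$$\overline{\mathrm{gen}}=\mathbb E[\mathscr L_P(W)-\mathscr L_S(W)],\qquad \overline{\mathrm{exc}}=\mathbb E[\mathscr L_P(W)]-\min_w\mathscr L_P(w).$$

In [1], it is shown that if $\ell(\cdot,z)$ is $L$-Lipschitz for every $z$, then
$$|\overline{\mathrm{gen}}|\le \frac Ln\sum_{i=1}^n\mathbb E\big[\mathbb W(P_{W|Z_i},P_W)\big],\tag{1}$$
where $\mathbb W$ is the Wasserstein distance of order one. There are also random-subset and randomized-subsample versions. For bounded losses, the discrete metric recovers the mutual information bounds of [2, 3], and other metrics can do much better.

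Later work found several limitations of the mutual information bounds. In stochastic convex optimization they miss the minimax rate for gradient descent [4], and in fact for every algorithm [5, 6]. These results do not carry over to (1). In the same Euclidean problems, regularized empirical risk minimization is stable [8, 9], and (1) certifies the optimal rate. The limitation of sample-wise bounds found in [7] is of another kind, since it concerns tails and not expectations. The usual algorithm-independent lower bound for stability, as in [10], shows only that a certified rate cannot beat the minimax rate.

In the other direction, every learnable problem can be stabilized by training on a subsample [9]. With the best subsample size, this turns the rate $n^{-\beta}$ into the certified rate $n^{-\beta/(1+\beta)}$. Bagging does better in Hilbert spaces, but the Banach-space guarantee of [11] depends on the number of directions needed to approximate the output space.

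This leaves open whether a good choice of algorithm and metric always lets (1) recover the rate given by *localization* [12, 13, 14, 15], the standard tool for sharp excess risk bounds. The contributions of this paper are the following:

- It constructs convex problems on which, for every algorithm and every metric, the bounds lose a polynomial factor with respect to localization (Theorem 1 and Example 1).
- It shows that no problem with the same localized rate is worse. The algorithm that proves this has guarantees free of any dependence on the dimension or on the size of $\mathcal Z$ (Theorem 2).
- It deduces the exact certifiable rate, and the exact value that the bounds must take on rate-optimal algorithms (Corollaries 1 and 2).

## 2 Preliminaries

### 2.1 Notation

For a function $h$ and a signed measure $\mu$ on $\mathcal Z$, let $\langle h,\mu\rangle=\int h\,d\mu$. The empirical distribution of a dataset $s$ is $\hat P_s$, and that of $k$ i.i.d. draws from $\mu$ is $\hat\mu_k$. The dataset $S^{-i}$ omits $Z_i$, and $S^{(i)}$ replaces it with an independent copy. The relation $\asymp$ hides universal constants.

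In the randomized-subsample setting [3], $\tilde S$ consists of $n$ pairs $\tilde S_i$ of i.i.d. samples, and the fair bit $U_i$ selects $Z_i$ from the $i$-th pair.

### 2.2 Necessary definitions, remarks, and lemmas

Throughout, $\ell$ takes values in $[0,1]$ and the set of functions $\{\ell(w,\cdot):w\in\mathcal W\}$ is compact in the supremum norm. This holds, for instance, when $\mathcal W$ is compact and the loss is Lipschitz.

**Definition 1.** The *averaged hypothesis space* $\mathcal H$ is the closed convex hull of $\{\ell(w,\cdot)\}$, with loss $(h,z)\mapsto h(z)$ and metric $\|h-h'\|_\infty$.

An element of $\mathcal H$ is the expected loss of a mixture of hypotheses. Algorithms may output any element of $\mathcal H$, and a hypothesis $w$ is identified with $\ell(w,\cdot)$. If the loss is $L$-Lipschitz under $\rho$, then $L\rho(w,w')\ge\|\ell(w,\cdot)-\ell(w',\cdot)\|_\infty$. Hence, the supremum norm is the most favorable metric for (1).

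For each distribution $\mu$, fix a minimizer $h_\mu$ of $\langle\cdot,\mu\rangle$ over $\mathcal H$, and let $\mathrm{exc}_\mu(h)=\langle h-h_\mu,\mu\rangle$.

**Definition 2.** For a signed measure $x$, let
$$\Phi_\mu(x)=\sup_{h\in\mathcal H}\Big\{|\langle h-h_\mu,x\rangle|-\tfrac12\mathrm{exc}_\mu(h)\Big\},\qquad \Delta_k=\sup_\mu\mathbb E\,\Phi_\mu(\hat\mu_k-\mu).$$
The loss has *localized rate* $(d,\beta)$, where $d\ge1$ and $0<\beta\le1$, if $\Delta_k\le(d/k)^\beta$ for all $k\ge1$.

This condition says that empirical and population excess risks agree within a constant factor, up to an additive error $(d/k)^\beta$. It is the in-expectation form of the ratio inequalities given by local Rademacher complexities [12, 13, 14].

**Remark 1.** The function $\Phi_\mu$ is convex, even, non-negative, and zero at the origin. The expression in braces is convex in $h$, so the supremum may be restricted to the original hypotheses. Moreover, for every $h\in\mathcal H$ and every dataset $s$,
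$$\mathrm{exc}_\mu(h)\le 2\,\mathrm{exc}_{\hat P_s}(h)+2\,\Phi_\mu(\hat P_s-\mu).\tag{2}$$
Indeed, $\mathrm{exc}_\mu(h)\le\langle h-h_\mu,\hat P_s\rangle+\Phi_\mu(\hat P_s-\mu)+\frac12\mathrm{exc}_\mu(h)$. It follows that every empirical risk minimizer (ERM) has $\overline{\mathrm{exc}}\le2\Delta_n$ and $|\overline{\mathrm{gen}}|\le2\Delta_n$.

The four bounds under study are those of [1, Theorems 1–4], with random subsets of size one:
$$\mathsf B_1=\frac Ln\sum_i\mathbb E\,\mathbb W(P_{W|Z_i},P_W),\qquad \mathsf B_2=\frac Ln\sum_i\mathbb E\,\mathbb W(P_{W|S},P_{W|S^{-i}}),$$
$$\mathsf B_3=\frac{2L}n\sum_i\mathbb E\,\mathbb W(P_{W|\tilde S_i,U_i},P_{W|\tilde S_i}),\qquad \mathsf B_4=\frac{2L}n\sum_i\mathbb E\,\mathbb W(P_{W|\tilde S,U},P_{W|\tilde S,U^{-i}}).$$
The full-dataset, larger-subset, total variation, and relative entropy versions in [1] dominate $\mathsf B_1$ or $\mathsf B_3$. Lower bounds therefore extend to them.

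**Lemma 1.** *Let $H\in\mathcal H$ be the loss function of the output, and define*
$$\mathsf D=\frac1n\sum_{i=1}^n\mathbb E\,\big\|\mathbb E[H\mid Z_i]-\mathbb E[H]\big\|_\infty .$$

*(a) For every algorithm and every metric under which the loss is $L$-Lipschitz, $\mathsf B_1,\dots,\mathsf B_4\ge\mathsf D$.*

*(b) For a deterministic algorithm $A$, the supremum norm, and $L=1$,*
$$\mathsf B_1,\dots,\mathsf B_4\le\mathsf{Stab}:=\frac1n\sum_{i=1}^n\mathbb E\,\|A(S)-A(S^{(i)})\|_\infty .$$

*Proof.* (a) For any two laws, $L\,\mathbb W$ dominates the supremum norm of the difference of their mean loss functions. Given $Z_i$, this difference has conditional expectation $\mathbb E[H|Z_i]-\mathbb E[H]$ in $\mathsf B_1$ and $\mathsf B_2$, and half of that in $\mathsf B_3$ and $\mathsf B_4$. Jensen's inequality concludes.

(b) Couple the two laws by resampling the $i$-th sample in $\mathsf B_1$ and $\mathsf B_2$, and by resampling $U_i$ in $\mathsf B_3$ and $\mathsf B_4$. In the latter case, the selected sample is replaced with probability $1/2$. ∎

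The quantity $\mathsf D$ is itself a bound on $|\overline{\mathrm{gen}}|$. It is (1) with $\mathbb W$ replaced by the integral probability metric generated by the loss, cf. [16].

**Definition 3.** The *certifiable rate* of a loss is $\mathsf C_n(\ell)=\inf_A\sup_P\{\overline{\mathrm{exc}}+\mathsf B_1\}$, where $\mathsf B_1$ uses the supremum norm.

## 3 The Trade-off Between Excess Risk and Wasserstein Bounds

This section presents the main results. The lower bound is given in §3.1, the matching algorithm in §3.2, and the resulting rates in §3.3. Complete proofs are in the appendices.

Both theorems involve the same function of the target excess risk $\lambda\in(0,1]$:
$$\delta_n(\lambda)=\frac{aN_*}{n},\qquad\text{where}\quad N_*=d\,\lambda^{-1/\beta}\quad\text{and}\quad a=\lambda^{\beta/(1+\beta)}.\tag{3}$$
Here, $N_*$ is the number of samples that suffices for excess risk of order $\lambda$. Subsampling gives a bound of order $N_*/n$, so $a$ is the gain over subsampling.

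### 3.1 Lower bound

**Theorem 1.** *Let $0<\beta\le1$, $d\ge1$, and $0<\lambda\le1$. There is a convex quadratic loss on a polytope, with a finite sample space and localized rate $(d,\beta)$, for which the following holds. For every $n$ and every possibly randomized algorithm,*
$$\sup_P\overline{\mathrm{exc}}\le2^{-14}\lambda\quad\Longrightarrow\quad\sup_P\mathsf D\ge2^{-14}\delta_n(\lambda).$$

By Lemma 1, the conclusion applies to all four bounds and to every metric, even one that depends on the algorithm and on $P$.

**Remark 2.** On a finite sample space, $\overline{\mathrm{exc}}$ and $\mathsf D$ are continuous in $P$, so both suprema may be restricted to distributions with full support. Therefore, requiring the Lipschitz condition only for $P$-almost every $z$ does not help.

For the fast rate, a single classical problem is extremal at all sample sizes.

**Example 1 (Least squares).** Let $\mathcal W=[-1,1]^d$. A sample consists of a feature vector $te_c$, with $c\in[d]$ and $t\in[0,1]$, and a label $y\in\{\pm1\}$. The loss is $\ell(v,(c,t,y))=(tv_c-y)^2/4$. Then $\Delta_k\le5d/k$, so the ERM has excess risk and generalization error $O(d/n)$. Nonetheless, for all $n\ge d$ and every algorithm,
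$$\sup_P\big\{\overline{\mathrm{exc}}+\mathsf D\big\}\ge\tfrac1{12}(d/n)^{2/3}.$$

#### 3.1.1 Outline of the proofs

The problem in Theorem 1 has two kinds of samples. *Ordinary* samples ask the learner to estimate the biases of about $N_*$ coins, and they affect the loss at scale $\lambda$. Any accurate learner moves its estimate of a coin by about $N_*/n$ per sample. *Probes* read one estimate at the larger scale $a$. Since the Lipschitz condition covers the probes, the bounds are at least of order $aN_*/n$.

The difficulty is to add the probes without damaging the localized rate. To this end, probes also penalize the size of the hypothesis. If they have probability much larger than $\lambda$, the optimum is the origin and it is easy to find. If they have probability $O(\lambda)$, their fluctuations cost about $\min\{\lambda a,\,a^2N_*/k\}$ at sample size $k$. The value of $a$ in (3) is the largest for which this stays of order at most $(d/k)^\beta$ for all $k$.

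### 3.2 Upper bound

**Theorem 2.** *There is a universal constant $C$ such that the following holds. Suppose that the loss has localized rate $(d,\beta)$, that $n\ge d$, and that $(d/n)^\beta\le\lambda\le1$. Then, there is a deterministic, permutation-invariant algorithm $A:\mathcal Z^n\to\mathcal H$ such that, for every $P$,*
$$\overline{\mathrm{exc}}\le C\lambda\qquad\text{and}\qquad\mathsf{Stab}\le C\,\delta_n(\lambda).$$

No norm, smoothness, or regularizer is assumed. The localization hypothesis only concerns averages over each distribution. In contrast, the conclusion controls the change of the loss at *every* point of $\mathcal Z$, including points that are never observed.

#### 3.2.1 Outline of the proof

The algorithm averages a base learner over all subsamples of size about $N_*$. It suffices to find a base learner on which a typical input has influence $O(a)$ in the supremum norm.

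By the minimax theorem, the dataset and the points where the influences are largest, again called probes, may be assumed to come from a known prior. The base learner minimizes the posterior risk plus $\lambda$ times the posterior loss on the probes *of its own inputs*. This is similar in spirit to regularizing a linear model with an optimal design [17].

Now delete a random fraction $a$ of the inputs. A telescoping sum over the sample size shows that, on average, the objective worsens by only $O(\lambda a)$. The new hypothesis is therefore close to optimal. By localization, its loss on the probes of the deleted inputs is within $O(a)$ of its loss on all the probes. But those deleted inputs are fresh samples for the new hypothesis, so this is the required bound on the influence.

### 3.3 The resulting rates

Let
$$\gamma(\beta)=\frac{\beta(1+\beta)}{1+2\beta}.$$
Since $1/\gamma=1/\beta+1/(1+\beta)$, the equation $\delta_n(\lambda)=\lambda$ is solved by $\lambda=(d/n)^{\gamma}$. Theorems 1 and 2 at this value give the main result.

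**Corollary 1.** *For all $0<\beta\le1$ and $n\ge d\ge1$,*
$$\sup_\ell\ \mathsf C_n(\ell)\asymp(d/n)^{\gamma(\beta)},$$
*where the supremum is over the losses with localized rate $(d,\beta)$. The same is true if $\mathsf B_1$ is replaced by $\mathsf B_2$, $\mathsf B_3$, $\mathsf B_4$, or $\mathsf D$.*

At the other end of the trade-off, $\delta_n((d/n)^\beta)=(d/n)^{\beta^2/(1+\beta)}$. There, subsampling gives only a constant bound.

**Corollary 2.** *Every loss with localized rate $(d,\beta)$ admits an algorithm with excess risk $O((d/n)^\beta)$ for which all four bounds are $O\big((d/n)^{\beta^2/(1+\beta)}\big)$. The exponent $\beta^2/(1+\beta)$ cannot be increased.*

The last claim follows from Theorem 1 with $\lambda$ a large constant multiple of $(d/n)^\beta$. The exponents of $d/n$ are summarized below.

| Localized rate | Certified by subsampling | Best certifiable | Bound on rate-optimal algorithms |
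|---|---|---|---|
| $\beta$ | $\frac{\beta}{1+\beta}$ | $\frac{\beta(1+\beta)}{1+2\beta}$ | $\frac{\beta^2}{1+\beta}$ |
| $1/2$ | $1/3$ | $3/8$ | $1/6$ |
| $1$ | $1/2$ | $2/3$ | $1/2$ |

## 4 Discussion

This paper found the exact worst-case loss incurred by the forward-channel Wasserstein bounds with respect to localization. The loss is polynomial for every $\beta$, and it is polynomially smaller than that of subsampling.

The results also show which refinements of [1] cannot change the exponent: optimizing the metric, passing to the randomized-subsample setting, or replacing the Wasserstein distance by the integral probability metric of the loss. A better exponent requires dropping the uniformity in $z$ of the Lipschitz condition. This is consistent with on-average stability, which evaluates the loss only at sampled points and does give fast rates for exp-concave losses [18].

### 4.1 Limitations and future work

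**Constructive algorithms.** Theorem 2 relies on the minimax theorem and gives no efficient procedure. It also applies the bounds on the averaged space $\mathcal H$. It makes no claim about algorithms confined to a non-convex set of loss functions.

**Learnability without localization.** Suppose only that some algorithm has excess risk $O((d/k)^\beta)$ at every sample size $k$. Theorem 1 and subsampling then place the worst-case exponent between $\beta/(1+\beta)$ and $\gamma(\beta)$. The proof of Theorem 2 uses both signs of the absolute value in Definition 2, and it does not settle this case.

**Backward channel.** The bounds of [1, §3.3] use a metric on the sample space. They are not covered by Theorem 1.

## Appendix A Proof of Theorem 1

### A.1 Accuracy forces influence

The following lemma is a variant of the fingerprinting lemma [19].

**Lemma 2.** *Let $0<r\le1$. For $x\in[-1,1]^N$, let the samples $Z_i=(C_i,Y_i)$ be i.i.d., with $C_i$ uniform on $[N]$, $Y_i\in\{\pm1\}$, and $\mathbb E[Y_i|C_i]=rx_{C_i}$. Let $V\in[-1,1]^N$ be the output of any algorithm, let $g_c(x)=\mathbb E[V_c]$, and define*
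$$\mathrm{Inf}(x)=\frac1n\sum_{i=1}^n\mathbb E\,\big|\mathbb E[V_{C_i}\mid Z_i]-g_{C_i}(x)\big|.$$
*For $x$ uniform on $[-1,1]^N$, let $\kappa=\frac1N\sum_c\mathbb E_x[x_cg_c(x)]$. Then, $\mathbb E_x\,\mathrm{Inf}(x)\ge N\kappa/(rn)$.*

*Proof.* Let $m_{i,c}^\pm=\mathbb E[V_c\mid Z_i=(c,\pm1)]$. The sample $(c,y)$ has probability $(1+yrx_c)/(2N)$, so $g_c$ is a polynomial in $x$ and
$$\partial_cg_c=\frac r{2N}\sum_{i=1}^n(m^+_{i,c}-m^-_{i,c}).$$
Given $C_i=c$, each label has probability at least $(1-|x_c|)/2\ge(1-x_c^2)/4$. By the triangle inequality,
$$\mathrm{Inf}(x)\ge\frac1{nN}\sum_{i,c}\frac{1-x_c^2}4\,|m^+_{i,c}-m^-_{i,c}|\ge\frac1{2rn}\sum_c(1-x_c^2)\,\partial_cg_c .$$
Integration by parts gives $\mathbb E_x[(1-x_c^2)\partial_cg_c]=2\,\mathbb E_x[x_cg_c]$, which completes the proof. ∎

### A.2 The construction

Let $N=\lceil N_*\rceil\le2N_*$ and $\|v\|^2=\frac1N\sum_cv_c^2$. The hypothesis and sample spaces are
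$$\mathcal W=\{(\theta,v)\in[0,1]\times\mathbb R^N:\ |v_c|\le\theta\ \text{for all }c\},\qquad\mathcal Z=[N]\times\{\pm1\}\times\{0,1\}.$$
A sample $(c,y,t)$ is ordinary if $t=0$ and a probe if $t=1$. With $b_0=\lambda$ and $b_1=a/16$, define
$$\ell_0\big((\theta,v),(c,y,t)\big)=\lambda\|v\|^2+t(\theta+\theta^2)-b_t\,y\,v_c .$$
This function is convex and quadratic in $(\theta,v)$, and takes values in $[-1,4]$. The loss in the theorem is $\ell=(\ell_0+1)/32$. The calculations below use $\ell_0$, so $\Delta_k$, $\overline{\mathrm{exc}}$, and $\mathsf D$ are divided by $32$ at the end.

### A.3 The localized rate

Fix $P$ and $k$. Let $q$ and $\hat q$ be the true and empirical probabilities of a probe, so that $\mathbb E(\hat q-q)^2\le q/k$. For $t\in\{0,1\}$, define the random vector $F_t\in\mathbb R^N$ by
$$F_t(c)=b_t\sum_{y}y\,(\hat P_k-P)(\{(c,y,t)\}).$$
If $p_t$ is the probability of type $t$, then
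$$\mathbb E\|F_t\|_2^2\le b_t^2p_t/k\qquad\text{and}\qquad\mathbb E\|F_t\|_1\le2b_tp_t.\tag{4}$$

Let $(\theta^*,v^*)$ minimize the risk. If the minimizer fixed in Section 2 is a mixture, it is a mixture of such points, and the estimates below pass to it by convexity. Put $\eta=\theta-\theta^*$ and $u=v-v^*$. The term $\lambda\|v\|^2$ does not depend on the sample. Hence, the fluctuation in Definition 2 is
$$X=(\hat q-q)(1+\theta+\theta^*)\,\eta-u\cdot F_0-u\cdot F_1 .$$

**Rare probes: $q<32\lambda$.** The risk is $\lambda\|v\|^2+q\theta^2$ plus an affine function. First-order optimality therefore gives $\mathrm{exc}_P\ge\lambda\|u\|^2+q\eta^2$.

The first term of $X$ vanishes if $q=0$. Otherwise, it is controlled by
$$3|\hat q-q||\eta|-\tfrac q2\eta^2\le\frac{9(\hat q-q)^2}{2q},$$
whose expectation is at most $9/(2k)$.

For the other two terms, the Cauchy–Schwarz inequality and the bound $|u_c|\le2$ give
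$$|u\cdot F_t|-\tfrac\lambda4\|u\|^2\le\min\big\{N\|F_t\|_2^2/\lambda,\ 2\|F_t\|_1\big\}.$$
Now use (4), the inequality $\min\{1,x\}\le x^\beta$, and the relations $\lambda N^\beta\le2d^\beta$ and $a^{1+\beta}=\lambda^\beta$. For $t=0$, the expectation is at most
$$\min\{N\lambda/k,\,4\lambda\}\le4\lambda(N/k)^\beta\le8(d/k)^\beta .$$
For $t=1$, it is at most
$$\min\Big\{\frac{Na^2}{8k},\,8a\lambda\Big\}\le8a\lambda\Big(\frac{Na}{\lambda k}\Big)^\beta=8\lambda(N/k)^\beta\le16(d/k)^\beta .$$
Adding the three terms yields $\mathbb E\,\Phi_P(\hat P_k-P)\le29(d/k)^\beta$.

**Frequent probes: $q\ge32\lambda$.** The origin has risk zero, and the risk of $(\theta,v)$ is at least
$$\theta(q-\lambda-qb_1)\ge\tfrac{29}{32}q\theta .$$
Thus, the origin is the unique minimizer. Since $\|F_0\|_1\le2\lambda$ and $\|F_1\|_1\le(q+\hat q)/16$,
$$|X|\le\theta\Big(2|\hat q-q|+2\lambda+\frac{q+\hat q}{16}\Big)\le\theta\Big(3|\hat q-q|+\frac{3q}{16}\Big).$$
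It follows that
$$|X|-\tfrac12\mathrm{exc}_P\le\theta\big(3|\hat q-q|-q/4\big)\le9(\hat q-q)^2/q,$$
whose expectation is at most $9/k$.

In both cases the bound is below $32(d/k)^\beta$. Hence, $\ell$ has localized rate $(d,\beta)$.

### A.4 The lower bound

The coordinates of a hypothesis are linear functions of its loss function $h$:
$$v_c(h)=\frac{h(c,-1,1)-h(c,1,1)}{2b_1}.$$
Use this formula to define $v(h)\in[-1,1]^N$ on all of $\mathcal H$, and let $V=v(H)$.

Let $P_x$ generate ordinary samples as in Lemma 2, with $r=1$. The risk of $(\theta,v)$ is $\lambda\|v\|^2-\lambda\,v\cdot x/N$, and its minimum is $-\lambda\|x\|^2/4$. By linearity, every $h\in\mathcal H$ satisfies
$$\mathrm{exc}_{P_x}(h)\ge\lambda\big(\|x\|^2/4-v(h)\cdot x/N\big).$$
Averaging over $x$ gives $\mathbb E_x\,\overline{\mathrm{exc}}\ge\lambda(1/12-\kappa)$.

On the other hand, evaluate the supremum norm in $\mathsf D$ at the two probes $(C_i,\pm1,1)$. This gives $\mathsf D\ge b_1\mathrm{Inf}(x)$, and so $\mathbb E_x\mathsf D\ge b_1N\kappa/n$ by Lemma 2.

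Finally, divide by $32$. If $\sup_P\overline{\mathrm{exc}}\le2^{-14}\lambda\le\lambda/768$, then $\kappa\ge1/24$. Therefore,
$$\sup_P\mathsf D\ge\frac{aN}{32\cdot16\cdot24\,n}\ge2^{-14}\delta_n(\lambda).\qquad∎$$

## Appendix B Proof of Theorem 2

Until §B.4, the sample space is finite.

### B.1 Localization on a rare component

**Lemma 3.** *Let $0<\lambda\le1$, and let $\mu$ and $\nu$ be distributions with $\mu\ge(\lambda/3)\nu$. Let $m\ge1$ and $k=\lceil3m/\lambda\rceil$. For every random $h\in\mathcal H$, which may depend arbitrarily on $\hat\nu_m$,*
$$\mathbb E\,|\langle h-h_\mu,\hat\nu_m-\nu\rangle|\le\frac8\lambda\Big(2\Delta_k+\frac12\mathbb E\,\mathrm{exc}_\mu(h)\Big).$$

*Proof.* Write $\mu=p\nu+(1-p)\nu'$ with $p=\lambda/3$. Draw $k$ samples from $\mu$, and let $\xi$ record the component from which each one comes. The median of a binomial variable is at least the integer part of its mean [20]. Thus, with probability at least $1/2$, at least $m$ samples come from $\nu$.

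On that event, let $Y$ be the first $m$ of them, with empirical distribution $\hat\nu_m$. Off that event, let $Y$ be empty. Define
$$x_1=\mathbb E[\hat\mu_k-\mu\mid\xi,Y],\qquad x_2=\mathbb E[\hat\mu_k-\mu\mid\xi].$$
On the event, $x_1-x_2=\frac mk(\hat\nu_m-\nu)$, and given $\xi$ the samples in $Y$ are i.i.d. from $\nu$. Since $\Phi_\mu$ is non-negative, even, and convex,
$$\tfrac12\,\mathbb E\,\Phi_\mu\Big(\frac m{2k}(\hat\nu_m-\nu)\Big)\le\mathbb E\,\Phi_\mu\Big(\frac{x_1-x_2}2\Big)\le\frac{\mathbb E\,\Phi_\mu(x_1)+\mathbb E\,\Phi_\mu(x_2)}2\le\Delta_k .$$
The claim follows from the definition of $\Phi_\mu$ and the inequality $m/(2k)\ge\lambda/8$. ∎

### B.2 A base learner with small influences

Let $K<n$ and let $G:\mathcal Z^K\to\mathcal H$ be a base learner. Given $s\in\mathcal Z^n$, shuffle its indices uniformly and apply $G$ to the first $K$ samples. Define
$$A(s)=\mathbb E[G],\qquad\psi_i(s)=\mathbb E[G\mid\text{index }i\text{ is used}]-\mathbb E[G\mid\text{index }i\text{ is not used}],$$
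where the expectations are over the shuffle.

**Proposition 1.** *Let $u,m\ge1$ be integers, $N=um$, and $K=2N<n$. Suppose that $0<\lambda\le1$ and $\Delta_N\le\lambda$. Put $k=\lceil3m/\lambda\rceil$ and*
$$\alpha=32\Delta_k/\lambda+48/u .$$
*Then, there is a base learner $G$ such that, for every $s\in\mathcal Z^n$,*
$$\mathrm{exc}_{\hat P_s}(A(s))\le8\lambda\qquad\text{and}\qquad\frac1n\sum_{i=1}^n\|\psi_i(s)\|_\infty\le4\alpha+16\lambda .$$

*Proof.* **Step 1: reduction to a prior.** Consider a game in which one player chooses $G$, and the other chooses a dataset $s$ and two lists of probes $t^+,t^-\in\mathcal Z^n$. The first player pays
$$\frac{\mathrm{exc}_{\hat P_s}(A(s))}{4\lambda}+\frac1{2\alpha n}\sum_{i=1}^n\big[\psi_i(s)(t_i^+)-\psi_i(s)(t_i^-)\big].\tag{5}$$
The payoff is affine in $G$, the set of base learners is compact and convex, and the second player has finitely many choices. Steps 2–4 show that, against every prior on $(s,t^+,t^-)$, some $G$ has expected payoff at most $2$. By the minimax theorem, a single $G$ then has payoff at most $2$ against every choice.

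Draw $(s,t^+,t^-)$ from the prior and shuffle its $n$ triples uniformly. This gives an exchangeable sequence $(Z_i,T_i^+,T_i^-)_{i\le n}$. Let $\hat P=\hat P_s$, and write $G$ for the function $G(Z_1,\dots,Z_K)$. The expected payoff is
$$\frac{\mathbb E\,\mathrm{exc}_{\hat P}(G)}{4\lambda}+\frac{\Gamma^+-\Gamma^-}{2\alpha},\qquad\text{where}\quad\Gamma^\pm=\mathbb E\Big[\frac1K\sum_{i\le K}G(T_i^\pm)-G(T_n^\pm)\Big].\tag{6}$$

**Step 2: the regularized Bayes learners.** For $N\le j\le2N$, let $\mathscr F_j=\sigma(Z_1,\dots,Z_j)$. Let $\tau^\pm_{j,i}$ be the conditional law of $T_i^\pm$ given $\mathscr F_j$. Define
$$\nu_j^\pm=\frac1j\sum_{i\le j}\tau^\pm_{j,i},\qquad\mu_j=\frac{\mathbb E[\hat P\mid\mathscr F_j]+\lambda\nu_j^++\lambda\nu_j^-}{1+2\lambda},\qquad h_j=h_{\mu_j}.$$
Thus, $h_j$ is a function of $Z_1,\dots,Z_j$. Its losses on the probes of used and unused samples are
$$\mathrm{in}_j^\pm=\mathbb E\Big[\frac1j\sum_{i\le j}h_j(T_i^\pm)\Big],\qquad\mathrm{out}_j^\pm=\mathbb E\big[h_j(T_n^\pm)\big].$$
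Let $R=\mathbb E\min_h\langle h,\hat P\rangle$ and
$$R_j=(1+2\lambda)\,\mathbb E\langle h_j,\mu_j\rangle=\mathbb E\langle h_j,\hat P\rangle+\lambda(\mathrm{in}_j^++\mathrm{in}_j^-).$$
These quantities satisfy
$$R\le\mathbb E\langle h_j,\hat P\rangle\le R_j\le R+4\lambda .\tag{7}$$

Only the last inequality needs proof. From $Z_1,\dots,Z_N$ one can simulate $N$ i.i.d. draws from $\hat P$. To do so, draw $N$ i.i.d. uniform indices from $[n]$, and use $Z_l$ wherever the $l$-th distinct index appears. By (2), the ERM on these draws has expected risk at most $R+2\Delta_N\le R+2\lambda$ under $\hat P$. Its two probe losses add at most $2\lambda$ to the objective. Since $h_j$ minimizes the conditional objective, (7) follows.

**Step 3: deleting $m$ inputs.** Fix $j\in\{N+m,N+2m,\dots,2N\}$. Independently of everything else, draw i.i.d. uniform indices $I_1,I_2,\dots$ from $[j]$ until $m$ distinct values have appeared. Let $J$ be the set of these values.

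The set $J$ is a uniform $m$-subset of $[j]$. Given $J$, each of $I_1,\dots,I_m$ is uniform on $J$. This coupling is the idea behind Hoeffding's comparison of sampling with and without replacement [21].

Let $h'$ be the output of the learner $h_{j-m}$ on the inputs $(Z_i)_{i\in[j]\setminus J}$. By exchangeability,
$$\mathbb E\langle h',\nu_j^\pm\rangle=\Big(1-\frac mj\Big)\mathrm{in}^\pm_{j-m}+\frac mj\,\mathrm{out}^\pm_{j-m},\qquad\mathbb E\langle h',\hat P\rangle=\mathbb E\langle h_{j-m},\hat P\rangle.\tag{8}$$
Since $m/j\le1/u$, the quantity $e_j=\mathbb E\,\mathrm{exc}_{\mu_j}(h')\ge0$ satisfies
$$e_j\le(1+2\lambda)e_j\le R_{j-m}-R_j+2\lambda/u .$$
Summing over the $u$ values of $j$ and using (7) gives
$$\sum_je_j\le6\lambda .\tag{9}$$

Next, fix a sign. Given $\mathscr F_j$ and the indices, draw independent points $X_l\sim\tau^\pm_{j,I_l}$ for $l\le m$. Let $\hat\nu$ be their empirical distribution. It has two descriptions:

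- Given $\mathscr F_j$, the points are i.i.d. from $\nu_j^\pm$. Hence, $\mathbb E\langle h_j,\hat\nu-\nu_j^\pm\rangle=0$.
- Given $\mathscr F_j$ and $J$, the mean of $\hat\nu$ is $\frac1m\sum_{i\in J}\tau^\pm_{j,i}$. Since $h'$ does not use the samples in $J$, exchangeability gives $\mathbb E\langle h',\hat\nu\rangle=\mathrm{out}^\pm_{j-m}$.

Together with (8), these facts yield
$$\mathbb E\langle h'-h_j,\hat\nu-\nu_j^\pm\rangle=\Big(1-\frac mj\Big)\big(\mathrm{out}^\pm_{j-m}-\mathrm{in}^\pm_{j-m}\big).$$
Moreover, $\mu_j\ge(\lambda/3)\nu_j^\pm$ and $m/j\le1/2$. Applying Lemma 3 conditionally on $\mathscr F_j$ gives
$$\big|\mathrm{in}^\pm_{j-m}-\mathrm{out}^\pm_{j-m}\big|\le\frac{32\Delta_k}\lambda+\frac{8e_j}\lambda .\tag{10}$$
By (9), the average of the right-hand side over $j$ is at most $\alpha$.

**Step 4: the response to the prior.** Let $G$ be the average of the $u$ learners $h_N,h_{N+m},\dots,h_{2N-m}$. By (7), $\mathbb E\,\mathrm{exc}_{\hat P}(G)\le4\lambda$.

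For the learner $h_j$ alone, the quantity $\Gamma^\pm$ equals $\frac jK(\mathrm{in}_j^\pm-\mathrm{out}_j^\pm)$. Hence, (10) gives $|\Gamma^\pm|\le\alpha$ for $G$. The expected payoff (6) is therefore at most $2$.

**Step 5: conclusion.** Let $G$ be the minimax base learner and fix $s$. After maximizing (5) over the probes, both of its terms are non-negative. Therefore,
$$\mathrm{exc}_{\hat P_s}(A(s))\le8\lambda,\qquad\frac1n\sum_i\big(\max_z\psi_i(s)(z)-\min_z\psi_i(s)(z)\big)\le4\alpha .$$

It remains to pass from the oscillation to the supremum norm. For any function $\psi$,
$$\|\psi\|_\infty\le\max\psi-\min\psi+|\langle\psi,\hat P_s\rangle|.$$
The number $\langle\psi_i(s),\hat P_s\rangle$ is the difference of two conditional expectations of the non-negative variable $\mathrm{exc}_{\hat P_s}(G)$. Every shuffle uses exactly $K$ indices, so each of these conditional expectations averages over $i$ to $\mathrm{exc}_{\hat P_s}(A(s))$. Thus, $\frac1n\sum_i|\langle\psi_i(s),\hat P_s\rangle|\le16\lambda$, which completes the proof. ∎

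### B.3 Choice of the parameters

If $\lambda>1/7$, a constant algorithm satisfies Theorem 2. Otherwise, replace $\lambda$ by $7\lambda$. This changes the target excess risk by a constant factor and decreases $\delta_n(\lambda)$. After the replacement, $7N_*\le n$.

Take $u=\lceil1/a\rceil$ and $m=\lceil N_*/u\rceil$. Since $u\le2/a\le2N_*$,
$$N_*\le N\le3N_*,\qquad K\le6N_*<n,\qquad k\ge aN_*/\lambda .$$
The localized rate then gives
$$\Delta_N\le\lambda\qquad\text{and}\qquad\Delta_k\le\Big(\frac{d\lambda}{aN_*}\Big)^\beta=\lambda^{1+\beta}a^{-\beta}=\lambda a .$$
Hence, $\alpha\le80a$. Since $\lambda\le a$, Proposition 1 yields $\frac1n\sum_i\|\psi_i(s)\|_\infty\le336a$ for every $s$.

The algorithm $A$ is deterministic and permutation-invariant, and it satisfies
$$A(s)=\mathbb E[G\mid\text{index }i\text{ is not used}]+\frac Kn\,\psi_i(s).$$
The first term does not depend on the $i$-th sample. As $S^{(i)}$ has the same law as $S$,
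$$\mathsf{Stab}\le\frac{2K}n\,\mathbb E\Big[\frac1n\sum_i\|\psi_i(S)\|_\infty\Big]\le4032\,\delta_n(\lambda).$$
Finally, (2) and Proposition 1 give $\overline{\mathrm{exc}}\le16\lambda+2\Delta_n\le18\lambda$.

### B.4 General sample spaces

Let $\epsilon=\min\{\lambda,\delta_n(\lambda)\}$ and take a finite $\epsilon$-net of the loss functions. Partition $\mathcal Z$ into finitely many measurable cells on which each function of the net varies by at most $\epsilon$. Then, every $h\in\mathcal H$ varies by at most $3\epsilon$ on each cell.

Choose one representative per cell. The problem restricted to the representatives has the same localized rate. Replace each sample by its representative, run the algorithm of §B.3, and extend each of the finitely many possible outputs to an element of $\mathcal H$. This increases both $\overline{\mathrm{exc}}$ and $\mathsf{Stab}$ by at most $6\epsilon$, and Theorem 2 follows. ∎

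## Appendix C Derivations for the least squares example

### C.1 The localized rate

Fix $P$, a minimizer $v^*$, and $u=v-v^*$. For each coordinate $c$, let $\mathbb 1_c$ indicate the samples on that coordinate, and define
$$\sigma_c^2=\langle t^2\mathbb 1_c,P\rangle,\qquad E_c=\langle t^2\mathbb 1_c,\hat P_k-P\rangle,\qquad F_c=\langle2t(tv_c^*-y)\mathbb 1_c,\hat P_k-P\rangle .$$
Then, $\mathbb EE_c^2\le\sigma_c^2/k$ and $\mathbb EF_c^2\le16\sigma_c^2/k$. First-order optimality gives $\mathrm{exc}_P(v)\ge\frac14\sum_c\sigma_c^2u_c^2$.

The fluctuation in Definition 2 is $\frac14\sum_c(u_c^2E_c+u_cF_c)$. Coordinates with $\sigma_c=0$ contribute nothing. Since $|u_c|\le2$,
$$\Phi_P(\hat P_k-P)\le\sum_c\sup_{u_c}\Big\{\frac{|u_c|}4\big(2|E_c|+|F_c|\big)-\frac{\sigma_c^2u_c^2}8\Big\}\le\sum_c\frac{(2|E_c|+|F_c|)^2}{8\sigma_c^2}.$$
Taking expectations gives $\Delta_k\le36d/(8k)\le5d/k$.

### C.2 The lower bound

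Let $r=(d/n)^{1/3}$. Let $P_x$ have $t=r$, with $(c,y)$ distributed as in Lemma 2 for $N=d$. Define $v_c(h)=h(c,1,-1)-h(c,1,1)$, which recovers $v_c$ on the original hypotheses, and let $V=v(H)$.

The excess risk of a hypothesis $v$ is $\frac{r^2}{4d}\sum_c(v_c-x_c)^2$. Dropping the terms $v_c^2$ gives a lower bound that is linear in the loss function, and so holds on $\mathcal H$. Therefore,
$$\mathbb E_x\,\overline{\mathrm{exc}}\ge r^2\Big(\frac1{12}-\frac\kappa2\Big).$$
Evaluating the supremum norm at the points $(C_i,1,\pm1)$ gives $\mathsf D\ge\mathrm{Inf}(x)/2$. By Lemma 2,
$$\mathbb E_x\mathsf D\ge\frac{d\kappa}{2rn}=\frac{r^2\kappa}2 .$$
Adding the two inequalities yields $\sup_P\{\overline{\mathrm{exc}}+\mathsf D\}\ge r^2/12=\frac1{12}(d/n)^{2/3}$. ∎
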